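# Exact Minimax Risk for Surrogate-powered Inference with Censored Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrence history lowers the efficiency bound for restricted mean survival under censoring. Mukhin et al. (2026) give a one-step estimator with error $O_p(N^{-1/2}+a_Nc_N)$, where $a_N$ and $c_N$ are the errors of the transition and censoring learners. It attains the bound when the product is negligible. We replace this upper bound by the exact local minimax risk, up to a factor $1+o(1)$, whether the product is smaller than, comparable to, or larger than $N^{-1/2}$. The risk equals the efficiency bound plus the surrogate gain multiplied by the value of a scalar Gaussian problem. A nonlinear combination of the recurrence-augmented and death-only estimators attains it, and can improve on the one-step estimator in constant or in rate. The formula gives necessary and sufficient conditions for root-$N$ estimation and for efficiency, without a Markov assumption. We also find the smallest detectable effect, the cost of not knowing the learner errors, and a range of smoothness classes over which no estimator recovers any of the gain.

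## 1 Introduction

Oncology trials record progression long before they record most deaths. When a patient leaves follow-up, the disease state at that moment helps predict the survival time that will go unobserved. Using this prediction can reduce the number of patients a trial needs.

Mukhin et al. (2026) quantify the reduction. If $\sigma^2$ is the efficiency bound with recurrence history, the bound from death history alone is $\sigma^2+\Gamma$, and their gain identity computes $\Gamma$. Their Theorem 4.1 shows that a cross-fitted one-step estimator realizes the gain when $a_Nc_N=o(N^{-1/2})$. It is set in a Markov illness–death model and assumes a martingale linearization of the fitted hazards.

Progression can be much harder to model than death. Its recorded time depends on scan schedules and local assessment practice, which need not affect survival. The product condition may then hold for a death-only analysis and fail for the augmented one. Neither the efficiency bound nor an $O_p$ remainder says what can be achieved in that case.

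The difference between the two estimators has two sources. Its random part is the noise that the surrogate removes, and its mean is the difference of their biases. We show that the data contain no further first-order information for separating these sources. The problem reduces to one Gaussian observation, and

$$
N\times\text{minimax mean squared error}=\{1+o(1)\}\{\sigma^2+\Gamma\rho(b_N^\lozenge,b_N^\circ)\}.
$$

Here $b_N^\lozenge$ and $b_N^\circ$ are the two product remainders in units of $(\Gamma/N)^{1/2}$, and $\rho$ is a universal function.

We make three contributions. First, we prove this formula in every rate regime and construct an estimator that attains it. The one-step estimator has $(b_N^\lozenge)^2$ in place of $\rho$, and the ratio of the two risks can diverge. Second, we determine when the gain is usable. For testing, it vanishes at a finite, explicit value of the remainder. Over sufficiently rough Hölder classes, it vanishes for every estimator. Third, we give a cross-fitted version that needs no error bounds and show that its cost of adaptation is asymptotically sharp.

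### 1.1 Related literature

The scores we combine are augmented inverse-censoring-weighted scores (Robins and Rotnitzky, 1992). Westling et al. (2024) study the death-only estimator with flexible learners, and Ying (2023) explains why its continuous-time remainder needs more than two supremum-norm rates. Maltzahn et al. (2026) and Mao (2026) treat multistate histories, and Du et al. (2026) treat partly observed surrogates. These works derive influence functions and sufficient conditions for inference. We determine the best possible risk, including when such conditions fail.

Our minimax formulation is the structure-agnostic one of Balakrishnan et al. (2023), which Jin and Syrgkanis (2024) apply to treatment effects. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) obtain sharper rates when the learner's function class is also available. Their minimax bounds hold up to constant factors. The surrogate gain is itself a constant factor, so it calls for an exact calculation. That an information bound can be unattainable goes back to Ritov and Bickel (1990).

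The Gaussian ingredients are classical. They include the bounded normal mean (Casella and Strawderman, 1981), bias-aware linear inference (Donoho, 1994; Armstrong and Kolesár, 2021), and shrinkage between a precise estimator and a robust one (Bickel, 1983, 1984; Armstrong et al., 2025). The form of our estimator comes from this literature. The lower bound uses random signs, as in Robins and Ritov (1997) and Robins et al. (2009), and the nonidentifiability argument of Tsiatis (1975). The new step is a Doob-type transform of the illness–death law that leaves survival unchanged and, combined with a censoring perturbation, reproduces the surrogate score.

## 2 Problem setup

As in Mukhin et al. (2026), we work within one treatment arm. Let $X\in\mathbb R^d$ be baseline covariates, and let $R,T,C$ be the recurrence, death, and censoring times. Each of $N$ independent subjects is followed until $T\wedge C\wedge\tau$. The target is $\mu=E\xi$, where $\xi=T\wedge\tau$. The history $H_t$ of a living subject consists of $X$, the recurrence status, and $R$ if $R\le t$.

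**Assumption 2.1.** $C\perp(R,T)\mid X$, and censoring and the three illness–death transitions have hazard functions. The post-recurrence death hazard may depend on $R$.

Write $S(t\mid x)$ and $G(t\mid x)$ for the survival functions of $T$ and $C$, and $\lambda_C$ for the censoring hazard. The two residual means and their difference are

$$
V_t^\circ=E(\xi-t\mid X,T>t),\qquad V_t^\lozenge=E(\xi-t\mid H_t,T>t),\qquad D_t=V_t^\lozenge-V_t^\circ .
$$

Let $\widehat V_t$ be a bounded càdlàg predictor based on $H_t$. Let $\widehat G$ be a survival function bounded away from zero, with $\widehat G(0\mid x)=1$. With $J_t=I(C>t)/\widehat G(t\mid X)$, define the observable score

$$
\psi(\widehat V,\widehat G)=\int_0^\xi J_t\,dt-\int_{(0,\xi)}\widehat V_t\,dJ_t. \tag{2.1}
$$

When $\widehat V$ is induced by fitted transition hazards, this is the one-step score of Mukhin et al. (2026); see Appendix A.

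The influence functions are $\phi^j=\psi(V^j,G)-\mu$ for $j\in\{\circ,\lozenge\}$. Their difference is $W=\phi^\lozenge-\phi^\circ=\int(D/G)\,dM_C$, where $M_C$ is the observed censoring martingale. It is orthogonal to $\phi^\lozenge$. Hence $\operatorname{Var}\phi^\circ=\sigma^2+\Gamma$, where $\sigma^2=\operatorname{Var}\phi^\lozenge$ and

$$
\Gamma=EW^2=E\int_0^\tau\gamma\,dt,\qquad \gamma=\frac{s\lambda_C}{G},\qquad s(t,x)=E\{I(T>t)D_t^2\mid X=x\}. \tag{2.2}
$$

This is their gain identity, written for the restricted mean and conditionally on $X$.

We measure the errors of the fits by

$$
\alpha(t,x)=E\{I(T>t)(\xi-t-\widehat V_t)\mid X=x\},\qquad e(t,x)=\frac{G(t\mid x)}{\widehat G(t\mid x)}-1,
$$

with $\alpha(\tau,x)=0$. Let $\operatorname{pvar}$ denote path variation on $[0,\tau]$. All results hold for either of the following pairs of norms:

$$
\begin{aligned}
&\text{(N1)}&&\|\alpha\|^2=E\{\operatorname{pvar}\alpha(\cdot,X)\}^2,&&\|e\|_*^2=E\sup_t e(t,X)^2;\\
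&\text{(N2)}&&\|\alpha\|^2=E\int_0^\tau\alpha^2\,dt,&&\|e\|_*^2=E\int_0^\tau(\partial_te)^2\,dt .
\end{aligned}
$$

In (N2), $\|e\|_*=\infty$ unless $e$ is absolutely continuous in time.

**Lemma 2.1.** Under Assumption 2.1,

$$
P\psi(\widehat V,\widehat G)-\mu=E\int_0^\tau\alpha\,de,\qquad |P\psi(\widehat V,\widehat G)-\mu|\le\|\alpha\|\,\|e\|_* .
$$

If $\widehat V$ is induced by Markov hazards with occupation probabilities $\widehat p_0,\widehat p_1$, and the true ones are $p_0,p_1$, then

$$
\alpha(t)=\int_t^\tau(S-\widehat S)\,dt'-\sum_{i=0}^1\{p_i(t)-\widehat p_i(t)\}\widehat V_i(t),\qquad \widehat S=\widehat p_0+\widehat p_1 . \tag{2.3}
$$

By (2.3), the bias vanishes whenever the conditional overall and progression-free survival curves are correct, even if the individual transition hazards are wrong.

Under (N1), $\|e\|_*$ is the censoring error used by Mukhin et al. (2026), and $\|\alpha\|$ is a deterministic counterpart of the bound in their Assumption 4.2. Under (N2), (2.3) shows that $\|\alpha\|$ is at most a constant times their transition error, while the censoring error is measured on the hazard scale.

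## 3 Surrogate-powered efficiency

### 3.1 The minimax risk

We hold the fits fixed and let the true law range over all laws compatible with given error bounds. Let $P_0$ be the fitted law. In this section, $V^\circ,V^\lozenge,\sigma^2,\Gamma$, and $\mu_0$ are computed under $P_0$, and $\widehat G$ is its censoring survival function.

**Assumption 3.1.** $P_0$ satisfies Assumption 2.1, its covariate law has no atoms, and $\Gamma>0$. Its hazards are bounded, and its death and censoring hazards are bounded away from zero.

Let $\alpha^\circ,\alpha^\lozenge,e$ be the errors of these fits when the true law is $P$. Define $\mathcal P_N$ as the set of laws satisfying Assumption 2.1 and

$$
\|\alpha^\lozenge\|\le a_N^\lozenge,\qquad \|\alpha^\circ\|\le a_N^\circ,\qquad \|e\|_*\le c_N,\qquad \operatorname{TV}(P,P_0)\le\nu_N,
$$

where total variation refers to one observation. The bounds are positive and satisfy

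$$
\nu_N\to0,\qquad a_N^\lozenge+c_N=o(\nu_N),\qquad \sqrt N\min(a_N^\lozenge,a_N^\circ)\to\infty. \tag{3.1}
$$

The sequence $\nu_N$ expresses consistency only and may decrease arbitrarily slowly. We allow $a_N^\circ=\infty$, which leaves one transition rate and one censoring rate, as in Mukhin et al. (2026). Put

$$
b_N^j=(N/\Gamma)^{1/2}a_N^jc_N,\qquad j\in\{\circ,\lozenge\}.
$$

Let $\widehat\mu^j$ be the sample mean of $\psi(V^j,\widehat G)$. For a function $\delta:\mathbb R\to\mathbb R$, define

$$
\widehat\mu_\delta=\widehat\mu^\lozenge-(\Gamma/N)^{1/2}\,\delta\!\left(\frac{\widehat\mu^\lozenge-\widehat\mu^\circ}{(\Gamma/N)^{1/2}}\right). \tag{3.2}
$$

The rule $\delta=0$ gives the one-step estimator, and $\delta(y)=y$ gives the death-only estimator. With $Z\sim N(0,1)$, let

$$
\rho(b,b')=\inf_\delta\ \sup_{|u|\le b,\ |v|\le b'}E\{\delta(u-v+Z)-u\}^2 .
$$

Here $u$ and $v$ represent the standardized biases of $\widehat\mu^\lozenge$ and $\widehat\mu^\circ$. The value $\rho(b,0)$ is the minimax risk for a bounded normal mean.

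**Lemma 3.1.** If $b'\ge b$, then $\rho(b,b')=b^2$, attained by $\delta=0$. If $b'<b<\infty$, there is a bounded Lipschitz minimax rule, and

$$
b'^2+\frac{(b-b')^2}{(b-b')^2+\pi^2}\le\rho(b,b')<\min(b^2,\,1+b'^2).
$$

Moreover, $\rho(\infty,b')=1+b'^2$, attained by $\delta(y)=y$. The function $\rho$ is continuous wherever $\min(b,b')<\infty$.

Write $\mathcal R_N(\widehat\mu)=\sup_{P\in\mathcal P_N}N\,E_P\{\widehat\mu-\mu(P)\}^2$.

**Theorem 3.1.** Suppose Assumption 3.1 and (3.1) hold.

(a) *Exact risk.* With the infimum taken over all estimators,

$$
\inf_{\widehat\mu}\mathcal R_N(\widehat\mu)=\{1+o(1)\}\{\sigma^2+\Gamma\rho(b_N^\lozenge,b_N^\circ)\}. \tag{3.3}
$$

If $P_0$ is Markov, the same formula holds when $\mathcal P_N$ is restricted to Markov laws.

(b) *Attainment.* Suppose $(b_N^\lozenge,b_N^\circ)\to(b,b')\in[0,\infty]^2$. If $\min(b,b')<\infty$, then (3.2) with the rule of Lemma 3.1 attains (3.3). Otherwise the estimator $\widehat\mu^j$ with the smaller $a_N^j$ attains it.

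(c) *Existing estimators.* We have $\mathcal R_N(\widehat\mu^\lozenge)\sim\sigma^2+\Gamma(b_N^\lozenge)^2$. If $a_N^\circ\le a_N^\lozenge$, then $\mathcal R_N(\widehat\mu^\circ)\sim\sigma^2+\Gamma\{1+(b_N^\circ)^2\}$.

The theorem has three consequences.

1. Root-$N$ estimation is possible if and only if $\min(a_N^\lozenge,a_N^\circ)c_N=O(N^{-1/2})$.
2. The bound $\sigma^2$ is attainable if and only if $a_N^\lozenge c_N=o(N^{-1/2})$.
3. When $b'<b<\infty$, the minimax estimator is strictly better than both existing estimators. When $b'<b=\infty$, it improves on the one-step estimator in rate.

If the death-only remainder is negligible, (3.3) turns the gain identity into

$$
\text{attainable gain}=\Gamma\{1-\rho(b,0)\}. \tag{3.4}
$$

The explicit estimator $\widehat\mu^\circ+(\widehat\mu^\lozenge-\widehat\mu^\circ)/(1+b^2)$ already gains $\Gamma/(1+b^2)$. The one-step estimator gains $\Gamma(1-b^2)$, which is negative for $b>1$.

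### 3.2 When does the gain increase power?

Trial size is set by the smallest effect that can be detected. Fix error probabilities $\pi_1,\pi_2\in(0,1/2)$, and put $z=\Phi^{-1}(1-\pi_1)+\Phi^{-1}(1-\pi_2)$. Call $w>0$ *detectable* if there are tests of $\mu\le\mu_0$ against $\mu\ge\mu_0+w/\sqrt N$ whose maximal type I and type II errors over $\mathcal P_N$ are asymptotically at most $\pi_1$ and $\pi_2$.

**Theorem 3.2.** Under the conditions of Theorem 3.1, suppose $(b_N^\lozenge,b_N^\circ)\to(b,b')$ with $\underline b=\min(b,b')<\infty$. The smallest detectable effect is

$$
w_*=\sigma\sqrt{z^2-\kappa^2}+\sqrt\Gamma\,(\kappa+2\underline b),\qquad
\kappa=\min\left\{2(b-\underline b),\ z\sqrt{\frac{\Gamma}{\sigma^2+\Gamma}}\right\}.
$$

It is attained by a test based on a convex combination of $\widehat\mu^\lozenge$ and $\widehat\mu^\circ$.

Once the second term in $\kappa$ is the smaller one, $w_*$ equals the death-only value $z\sqrt{\sigma^2+\Gamma}+2b'\sqrt\Gamma$. Beyond this finite threshold, recurrence adds no guaranteed power at the chosen error probabilities.

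### 3.3 Known smoothness

The preceding results concern analysts who know only error bounds. Knowledge of a function class can reduce bias further. It cannot restore the gain when the transition and censoring hazards are too rough.

Let $P_0$ be a Markov law satisfying Assumption 3.1, with $X\in[0,1]^d$. Suppose its hazards and its positive covariate density are infinitely differentiable. Fix $\beta_A,\beta_G,\beta_T,r_0>0$. Let $\mathcal H$ contain the Markov laws satisfying Assumption 2.1 that are within $r_0$ of $P_0$ in each of these Hölder norms:

- order $\beta_A$ in $(t,x)$ for the transition hazards;
- order $\beta_G$ in $(t,x)$ for the censoring hazard;
- order $\beta_T$ for the covariate density and the hazard of $T$ given $X$.

**Theorem 3.3.** If $\beta_A+\beta_G<d/2$, then for every $\beta_T$ and $r_0$,

$$
\liminf_{N\to\infty}\ \inf_{\widehat\mu}\ \sup_{P\in\mathcal H}N\,E_P\{\widehat\mu-\mu(P)\}^2\ge\sigma^2+\Gamma .
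$$

For large $\beta_T$, learners with the usual rates $N^{-\beta/(2\beta+d+1)}$ satisfy the death-only product condition. Root-$N$ inference is then available, but the smaller variance $\sigma^2$ cannot be achieved uniformly near $P_0$.

## 4 Covariate-adjusted estimation

### 4.1 Cross-fitted learners

Now fix a true law $P$ and cross-fit $\widehat V^\circ,\widehat V^\lozenge,\widehat G$ over a fixed number of folds of comparable size. The two predictors may come from unrelated learners. Let $\widehat\mu^j$ be the cross-fitted score means, and let $B_N^j$ be their fold-averaged conditional biases. In (3.2), replace $\Gamma$ by the mean squared difference $\widehat\Gamma$ of the two scores.

The rule $\delta_k(y)=\operatorname{sign}(y)(|y|-k)_+$ needs no error bounds. The resulting estimator $\widehat\mu_k$ moves from $\widehat\mu^\circ$ toward $\widehat\mu^\lozenge$ by at most $k(\widehat\Gamma/N)^{1/2}$.

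**Proposition 4.1.** Suppose $P$ satisfies Assumption 2.1, has uniformly bounded cumulative hazards, and has $\Gamma>0$. Suppose the predictors and $1/\widehat G$ are uniformly bounded. Let $\|\alpha^j\|=O_p(a_N^j)$ and $\|e\|_*=O_p(c_N)$ in each fold.

(a) *Robustness.* With no convergence of $\widehat V^\lozenge$,

$$
\widehat\mu_k-\mu=O_p\{(1+k)N^{-1/2}+a_N^\circ c_N\}.
$$

For the remaining parts, suppose $\sup_{t<\xi}|\widehat V_t^j-V_t^j|$ and $\sup_t|\widehat G-G|$ have $L_2(P)$ norms $o_p(1)$.

(b) *Limit law.* If $(N/\Gamma)^{1/2}(B_N^\lozenge,B_N^\circ)\to_p(u,v)$ and $\delta$ is continuous, then

$$
\sqrt N(\widehat\mu_\delta-\mu)\rightsquigarrow\sigma Z'+\sqrt\Gamma\{u-\delta(u-v+Z)\},
$$

where $Z$ and $Z'$ are independent standard normal variables.

(c) *Efficiency.* If $(a_N^\lozenge+a_N^\circ)c_N=o(N^{-1/2})$ and $k_N\to\infty$, then $\widehat\mu_{k_N}-\mu=\mathbb P_N\phi^\lozenge+o_p(N^{-1/2})$.

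### 4.2 Unknown learner errors

The threshold $k$ trades efficiency against protection, and this tradeoff is unavoidable. Let $\mathcal P_N'$ and $\mathcal P_N''$ be two classes from Section 3.1 that differ only in $a_N^\lozenge$. Suppose $b_N^\circ\to0$, while $b_N^\lozenge\to0$ for the first class and $b_N^\lozenge\to\infty$ for the second. Define the *excess risk* on a class as $\limsup_N(\mathcal R_N-\sigma^2)/\Gamma$.

**Theorem 4.1.** For $0<p<1$, let $\Lambda(p)$ be the infimum of the excess risk on $\mathcal P_N''$ among estimators with excess risk at most $p$ on $\mathcal P_N'$. Then

$$
\Lambda(p)\le1+2\log(1/p),\qquad \Lambda(p)\sim2\log(1/p)\quad\text{as }p\downarrow0 .
$$

The upper bound is achieved by (3.2) with $\delta_k$ and $k^2=2\log(1/p)$.

In particular, any estimator that is fully efficient under the product condition has unbounded scaled risk on $\mathcal P_N''$, although bounded risk is possible there.

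## 5 Numerical work

The trial-anchored experiments of Mukhin et al. (2026) report variance reductions of about 5% under their most informative coupling. We evaluate our formulas at $\Gamma/(\sigma^2+\Gamma)=0.05$ and $b'=0$, with one-sided level 2.5% and power 80%. Columns give $a_N^\lozenge c_N$ as a fraction of the death-only standard error. Entries are percentage improvements over the death-only analysis.

| Remainder / standard error | 0 | 0.02 | 0.05 | 0.25 | 1 |
|---|---|---|---|---|---|
| Worst-case MSE, one-step | 5.00 | 4.96 | 4.75 | −1.25 | −95.00 |
| Worst-case MSE, explicit estimator after (3.4) | 5.00 | 4.96 | 4.76 | 2.22 | 0.24 |
| Squared detectable effect, one-step | 5.0 | 2.2 | −2.1 | −33.0 | −185.1 |
| Squared detectable effect, optimal | 5.0 | 2.6 | 0.4 | 0 | 0 |

The gain in power is more fragile than the gain in mean squared error. It disappears when the remainder reaches about 7% of one standard error.

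## 6 Discussion

The usable value of a surrogate depends on the population gain $\Gamma$ and on two product remainders. Theorem 3.1 gives this dependence exactly. It also shows that the one-step estimator is minimax, including the constant, when no better bound is available for the death-only predictor.

The exact results are local to a fitted law with bounded hazards. They use deterministic error bounds and do not exploit random cancellation within a particular learner, which a martingale linearization can supply. The corresponding risk with several surrogate events remains open.

# Technical appendices

## A Preliminary results

Write $\lambda_R(t,H_t)$ for the recurrence hazard, which is zero after recurrence, and $\lambda_T(t,H_t)$ for the history-specific death hazard. Let $M_R$ and $M_T$ be the corresponding observed martingales. A function $U(t,H_t)$ has a pre-recurrence value $U_0(t,x)$ and a post-recurrence value $U_1(t,r,x)$. Put

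$$
\nabla U=U_1(t,t,x)-U_0(t,x),\qquad \mathcal LU=\partial_tU+\lambda_R\nabla U .
$$

**Proof of Lemma 2.1.** Since $J_0=1$, Fubini's theorem gives

$$
\psi(\widehat V,\widehat G)=\xi+\int_{(0,\xi)}(\xi-t-\widehat V_t)\,dJ_t. \tag{A.1}
$$

Given $(X,R,T)$, the measure $dJ$ has mean $de$. Averaging over $(R,T)$ given $X$ proves the identity. For (N2), apply Cauchy–Schwarz. For (N1), first integrate by parts using $e(0)=\alpha(\tau)=0$.

Finally, $\alpha=\int_t^\tau S-\sum_ip_i\widehat V_i$, and a hazard-induced predictor satisfies $\sum_i\widehat p_i\widehat V_i=\int_t^\tau\widehat S$. Subtraction gives (2.3). ∎

To identify the score, let $\mathcal V_t=t+\widehat V_t$ for $t<\xi$ and $\mathcal V_\xi=\xi$. Integration by parts in (A.1) gives $\psi=\mathcal V_0+\int J_{t-}\,d\mathcal V_t$. For a hazard-induced predictor, the backward equation writes $d\mathcal V$ as the sum of the transition residuals weighted by the changes in $\widehat V$. This is the score of Mukhin et al. (2026). At the true law it reads

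$$
\phi^\lozenge=E(\xi\mid X)-\mu+\int\frac{\nabla V^\lozenge}{G}\,dM_R-\int\frac{V^\lozenge}{G}\,dM_T. \tag{A.2}
$$

Thus $\phi^\lozenge$ is orthogonal to every bounded predictable integral against $M_C$. The formula for $W$ follows from $dJ=-dM_C/G$, and (2.2) follows from the martingale isometry.

Call $(u,v)$ *admissible* for $(b,b')$ if $|u|<b$ or $u=0$, and $|v|<\min(b,b')$ or $v=0$. The next proof also shows that, when $\min(b,b')<\infty$, the value $\rho(b,b')$ is the supremum of the Bayes risks of finitely supported priors on admissible pairs.

**Proof of Lemma 3.1.** If $b'\ge b$, the points $u=v=\pm\theta b$ give the same observation. Letting $\theta\uparrow1$ shows $\rho\ge b^2$, and $\delta=0$ gives equality.

Suppose $b'<b<\infty$. The parameter set is compact, and actions may be restricted to $[-b,b]$. The minimax theorem (Wald, 1950) gives a least favorable prior whose posterior mean is minimax. That rule is bounded. Its derivative is the posterior covariance of $u$ and $u-v$, which is also bounded.

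With $\varphi$ the normal density, the Bayes risk of a prior $\Pi$ is

$$
\int u^2\,d\Pi-\int\frac{\{\int u\,\varphi(y-u+v)\,d\Pi\}^2}{\int\varphi(y-u+v)\,d\Pi}\,dy .
$$

By dominated convergence, it is weakly continuous on priors with a common compact support. This gives the approximation by finite admissible priors and lower semicontinuity of $\rho$. Continuity of the risk of a fixed minimax rule gives upper semicontinuity.

For the lower bound, take $v=\pm b'$ with equal probabilities. Independently, give $u-v$ the cosine-squared density on $[-(b-b'),b-b']$, whose Fisher information is $\pi^2/(b-b')^2$. The Bayes risk is $b'^2$ plus that for $u-v$. The van Trees inequality gives the stated bound.

The rule $\delta(y)=ty$, $0\le t\le1$, has maximal risk

$$
t^2+\{(1-t)b+tb'\}^2, \tag{A.3}
$$

which is below $b^2$ for small $t>0$. Projecting $y$ onto $[-b,b]$ strictly improves on $\delta(y)=y$ at every parameter, so compactness gives $\rho<1+b'^2$. Letting $b\to\infty$ in the two bounds proves the remaining claims. ∎

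## B Proofs for surrogate-powered efficiency

Unless stated otherwise, hazards, martingales, and expectations refer to $P_0$.

### B.1 Upper bounds

Take any sequence $P_N\in\mathcal P_N$. Let $u_N$ and $v_N$ be the biases of $\widehat\mu^\lozenge$ and $\widehat\mu^\circ$, divided by $(\Gamma/N)^{1/2}$. Lemma 2.1 gives $|u_N|\le b_N^\lozenge$ and $|v_N|\le b_N^\circ$. We have the exact identity

$$
\sqrt N\{\widehat\mu_\delta-\mu(P_N)\}=\sigma Z_N'+\sqrt\Gamma\{u_N-\delta(u_N-v_N+Z_N)\}, \tag{B.1}
$$

where $(Z_N',Z_N)=\sqrt N(\mathbb P_N-P_N)(\phi^\lozenge/\sigma,\ W/\sqrt\Gamma)$.

The summands are bounded. Their covariance matrix tends to the identity because $\nu_N\to0$. Hence $(Z_N',Z_N)$ converges to a standard normal vector and has bounded fourth moments. If $\delta$ is Lipschitz and $(u_N,v_N)\to(u,v)$, the scaled risk therefore converges to

$$
\sigma^2+\Gamma E\{\delta(u-v+Z)-u\}^2. \tag{B.2}
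$$

Without any condition on the biases, variance plus squared bias gives

$$
\mathcal R_N(\widehat\mu^\lozenge)\le\sigma^2+\Gamma(b_N^\lozenge)^2+o(1),\qquad
\mathcal R_N(\widehat\mu^\circ)\le\sigma^2+\Gamma\{1+(b_N^\circ)^2\}+o(1). \tag{B.3}
$$

### B.2 Tilting the illness–death law

Call a function *regular* if it is bounded and Lipschitz in $t$, uniformly in $(r,x)$. For regular functions, an $O(\cdot)$ bound applies uniformly to the function and its time derivative. Bounded hazards make $V^\circ,V^\lozenge,G$, and $s$ regular.

Let $U(t,H_t)$ and $U_C(t,x)$ be regular, equal to one at time zero, and close to one in this sense. The *tilt* of a law by $(U,U_C)$ keeps its covariate distribution and conditional independence of censoring, and has hazards

$$
\lambda_R\frac{U_1(t,t,x)}{U_0(t,x)},\qquad \lambda_T-\frac{\mathcal LU}{U},\qquad \lambda_C-\frac{\partial_tU_C}{U_C}.
$$

These are nonnegative because $\lambda_T$ and $\lambda_C$ are bounded below. A Markov law stays Markov if $U_1$ does not depend on $r$.

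**Lemma B.1.** The tilt multiplies the law of $H_t$ on $\{T>t\}$ by $U$, and multiplies $G$ by $U_C$. Its observed-data likelihood ratio is

$$
\left(U-I_T\frac{\mathcal LU}{\lambda_T}\right)\left(U_C-I_C\frac{\partial_tU_C}{\lambda_C}\right), \tag{B.4}
$$

evaluated at the end of follow-up. Here $I_T$ and $I_C$ indicate exit by death and by censoring.

*Proof.* The total transition hazard out of alive state $i$ changes by $-\partial_t\log U_i$. A living path without recurrence therefore has likelihood ratio $U_0(t)$. A living path with recurrence at $r$ has ratio

$$
U_0(r)\,\frac{U_1(r,r)}{U_0(r)}\,\frac{U_1(t,r)}{U_1(r,r)}=U_1(t,r).
$$

The same calculation gives the ratio $U_C$ for remaining uncensored. Multiplying by the hazard ratio of the terminal event gives (B.4). ∎

The ratio (B.4) is exactly linear in each tilt. For a tilt of $P_0$, we also have $e=U_C-1$ and

$$
\alpha^j(t,x)=\int_t^\tau E\{I(T>t')U_{t'}\mid x\}\,dt'-E\{I(T>t)U_tV_t^j\mid x\}. \tag{B.5}
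$$

Let $m$ be regular and zero at time zero. Let $\Omega(t,x)=\int_0^t\omega\,dt'$ with $\omega$ bounded. The two factors in (B.4) for the tilt $(1+m,1+\Omega)$ are $1+M^m$ and $1+M^\Omega$, where

$$
M^m=\int\nabla m\,dM_R-\int\frac{\mathcal Lm}{\lambda_T}\,dM_T,\qquad M^\Omega=-\int\frac{\omega}{\lambda_C}\,dM_C .
$$

During follow-up these martingales equal $m$ and $\Omega$, and they have no common jumps. The product rule gives

$$
M^mM^\Omega=\int\Omega\,dM^m-\int\frac{m\omega}{\lambda_C}\,dM_C. \tag{B.6}
$$

### B.3 Least favorable directions

We need directions that reproduce $W$ in (B.6) and also make the inequality in Lemma 2.1 nearly sharp.

**Lemma B.2.** For either pair of norms and every $\iota>0$, there are a bounded $\omega(t,x)$ and a regular $f(t,x)$, vanishing for $t$ near $\tau$, with the following property. For $\eta=sf$ and $W_\iota=\int(fD\omega/\lambda_C)\,dM_C$,

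$$
E(W_\iota-W)^2\le\iota^2,\qquad \|\eta\|\,\|\Omega\|_*\le\Gamma+\iota .
$$

*Proof.* Let $\ell_L(t)\in[0,1]$ be Lipschitz, equal to one before $\tau-2/L$ and zero after $\tau-1/L$. Put $\chi_L=\ell_Ls/(s+1/L)$. For a regular $g(t,x)$, take $f=g\ell_L/(s+1/L)$, so that $\eta=g\chi_L$. The martingale isometry gives

$$
E(W_\iota-W)^2=E\int_{\{\gamma>0\}}(\eta\omega/\gamma-1)^2\gamma\,dt. \tag{B.7}
$$

For (N2), take $\omega=\sqrt\gamma$, and let $g$ be its moving average in time over windows of length $1/L$. Then $\eta\to\sqrt\gamma$ in $L_2$ as $L\to\infty$. Both claims follow.

For (N1), define

$$
A(x)^2=1/L+\int_0^\tau\gamma\,dt,\qquad \vartheta(t,x)=A(x)^{-2}\int_0^t\gamma\,dt'\in[0,1].
$$

Let $q_0(y)=\operatorname{sign}\cos(n\pi y)$ on $[0,1]$. Choose a Lipschitz $q$ with $|q|\le1$ and variation at most $2n$ that equals $q_0$ outside a set of length $1/L$. Take $\omega=q_0(\vartheta)\gamma/A$ and $g=Aq(\vartheta)$. Then

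$$
\sup_t|\Omega|\le\frac{A}{2n},\qquad \operatorname{pvar}\eta\le A(2n+C_L),
$$

where $C_L$ bounds the variation of $\chi_L$ and does not depend on $n$. The product of the norms is at most $(\Gamma+1/L)\{1+C_L/(2n)\}$.

Also $\eta\omega/\gamma=(qq_0)(\vartheta)\chi_L$. Hence (B.7) is at most $2E\int(1-\chi_L)^2\gamma\,dt+8(\Gamma+1/L)/L$. Choose $L$ large and then $n$ large. ∎

The isometry also gives

$$
\Gamma_\iota:=E\int\eta\omega\,dt=E(WW_\iota)=\Gamma+O(\iota).
$$

Define two regular directions, both zero at time zero:

$$
m^R=-fD,\qquad m^T(t,x)=-\int_0^t\frac{\partial_{t'}\eta(t',x)}{\int_{t'}^\tau S(y\mid x)\,dy}\,dt'.
$$

Since $E(D_t\mid X,T>t)=0$, the direction $m^R$ leaves $S(t\mid x)$ unchanged. Fubini's theorem gives $\int_t^\tau S(y)\{m^T(y)-m^T(t)\}\,dy=\eta(t)$. Substitution in (B.5) yields

$$
(\alpha^\lozenge,\alpha^\circ)=
\begin{cases}
(\epsilon\eta,\ 0),&U=1+\epsilon m^R,\\
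(\epsilon\eta,\ \epsilon\eta),&U=1+\epsilon m^T.
\end{cases} \tag{B.8}
$$

### B.4 The Gaussian subproblem

For a triple $(h,u,v)$, let $Q_N$ have density

$$
1+N^{-1/2}\{h\phi^\lozenge/\sigma^2+(u-v)W/\sqrt\Gamma\}
$$

with respect to $P_0$.

**Lemma B.3.** Suppose $(b_N^\lozenge,b_N^\circ)\to(b,b')$, the pair $(u,v)$ is admissible, and $h\in\mathbb R$. For large $N$ there are priors $\Pi_N$ on $\mathcal P_N$ such that

$$
\operatorname{TV}\left(\int P^{\otimes N}d\Pi_N,\ Q_N^{\otimes N}\right)\to0,\qquad
\sqrt N\{\mu(P)-\mu_0\}\to h-\sqrt\Gamma\,u
$$

in $\Pi_N$-probability. If $P_0$ is Markov, the priors are supported on Markov laws.

*Proof.* Fix a small $\iota$, and put $m=(u-v)m^R+vm^T$. By (B.6),

$$
M^mM^\Omega=(u-v)W_\iota+F,\qquad F=\int\Omega\,dM^m-v\int\frac{m^T\omega}{\lambda_C}\,dM_C .
$$

*Step 1: a root-$N$ shift.* Multiplying a hazard by $1+N^{-1/2}g$, with $g$ bounded, multiplies the observed density by $1+N^{-1/2}\int g\,dM+O(N^{-1})$. By (A.2), we can perturb the covariate density and the hazards in this way to obtain a law $P_N'$ with

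$$
dP_N'/dP_0=1+N^{-1/2}\{h\phi^\lozenge/\sigma^2-F/\sqrt\Gamma\}+O(N^{-1}). \tag{B.9}
$$

The censoring multiplier depends only on $(t,x)$, so Assumption 2.1 is preserved. If $P_0$ is Markov, no multiplier depends on $r$.

For any law with bounded hazards, $\partial_t\alpha^j=-E\{I(T>t)(1+\mathcal LV^j-\lambda_TV^j)\mid x\}$, where $E,\mathcal L,\lambda_T$ refer to that law. A uniform $O(N^{-1/2})$ change of hazards thus changes $\alpha^j$ by $O(N^{-1/2})$ in the regular sense.

If $u=v=0$, censoring is unchanged, and (3.1) gives $P_N'\in\mathcal P_N$. The point mass at $P_N'$ then has the required properties by (B.9) and Lemma 2.1. From now on suppose $(u,v)\ne(0,0)$, so that $b>0$.

*Step 2: hidden signs.* For $\theta<1$, set

$$
\epsilon'=\theta c_N/\|\Omega\|_*,\qquad \epsilon\epsilon'=(N\Gamma)^{-1/2}.
$$

Then $\epsilon=O(a_N^\lozenge)$ and $N^{-1/2}=o(c_N)$. Let $m'$ be $m$ with $D$ replaced by $D-E_{P_N'}(D_t\mid X,T>t)$, so that $m'=m+O(N^{-1/2})$.

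Partition the covariate space into $K=N^3$ cells of equal $P_0$-probability. Let $\varsigma(x)$ be an independent uniform sign on each cell. The prior draws the tilt of $P_N'$ by

$$
U=1+\varsigma\epsilon m',\qquad U_C=1+\varsigma\epsilon'\Omega .
$$

By (B.8) and Step 1,

$$
\alpha^\lozenge=\varsigma\epsilon u\eta+O(N^{-1/2}),\qquad
\alpha^\circ=\varsigma\epsilon v\eta+O(N^{-1/2}),\qquad
e=\varsigma\epsilon'\Omega+O(N^{-1/2}). \tag{B.10}
$$

Hence $\|e\|_*/c_N\to\theta$, and

$$
\frac{\|\alpha^\lozenge\|}{a_N^\lozenge}\le\frac{|u|(1+\iota/\Gamma)}{\theta b_N^\lozenge}+o(1),\qquad
\frac{\|\alpha^\circ\|}{a_N^\circ}\le\frac{|v|(1+\iota/\Gamma)}{\theta b_N^\circ}+o(1).
$$

By admissibility, both ratios are eventually below one when $\iota$ is small and $\theta$ is close to one. The total variation distance from $P_0$ is $O(\epsilon+\epsilon')=o(\nu_N)$. All these laws therefore belong to $\mathcal P_N$.

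*Step 3: the mixture.* Average one observation over its sign, and call the resulting law $\overline P_N$. The terms linear in $\varsigma$ cancel exactly in (B.4), leaving

$$
d\overline P_N/dP_N'=1+(N\Gamma)^{-1/2}M^mM^\Omega+O(N^{-1}).
$$

Multiplying by (B.9) cancels $F$:

$$
d\overline P_N/dP_0=1+N^{-1/2}\{h\phi^\lozenge/\sigma^2+(u-v)W_\iota/\sqrt\Gamma\}+O(N^{-1}).
$$

The covariate law does not depend on the signs. With probability $1-O(N^2/K)$, all subjects lie in different cells and have independent signs. The mixture is thus within $o(1)$ of $\overline P_N^{\otimes N}$ in total variation.

The squared Hellinger distance between $\overline P_N$ and $Q_N$ is at most $\{C\iota^2+o(1)\}/N$, with $C$ independent of $\iota$. Their $N$-fold products are therefore within $O(\iota)+o(1)$ in total variation.

*Step 4: the target.* Average Lemma 2.1 over the signs. By (B.10) and $E(\phi^\lozenge W_\iota)=0$,

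$$
E_{\Pi_N}\mu(P)-\mu_0=\overline P_N\phi^\lozenge-\epsilon\epsilon'u\Gamma_\iota+o(N^{-1/2})
=N^{-1/2}\{h-u\Gamma_\iota/\sqrt\Gamma+o(1)\}.
$$

The target is affine in the signs, with coefficients $O(1/K)$. Its prior variance is $O(1/K)=o(1/N)$. Both conclusions now hold up to $O(\iota)$ for each fixed $\iota$. A diagonal choice $\iota=\iota_N\downarrow0$ completes the proof. ∎

The scores defining $Q_N$ are bounded and orthogonal. By local asymptotic normality (van der Vaart, 1998, Chapters 7 and 9), the experiments $Q_N^{\otimes N}$ converge to the experiment with independent observations

$$
Y_1\sim N(h,\sigma^2),\qquad Y_2\sim N(u-v,1),\qquad\text{and target }h-\sqrt\Gamma\,u. \tag{B.11}
$$

For a prior on finitely many triples, the likelihood-ratio vectors converge, and so do the Bayes risks for bounded losses. To apply this to squared loss, project $\sqrt N(\widehat\mu-\mu_0)$ onto a compact interval containing all the limiting targets in its interior. With probability tending to one, this does not increase the loss. Lemma B.3 then bounds the limiting average risk of any estimator below by the Bayes risk in (B.11).

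Take $h$ independent of $(u,v)$. That Bayes risk splits into a sum, and finitely supported priors on $h$ bring the first term arbitrarily close to $\sigma^2$. Each finite admissible prior $\Pi$ on $(u,v)$ therefore gives the lower bound

$$
\sigma^2+\Gamma\,E_\Pi\operatorname{Var}(u\mid Y_2). \tag{B.12}
$$

### B.5 Proof of Theorem 3.1

By passing to subsequences, assume $(b_N^\lozenge,b_N^\circ)\to(b,b')$.

Suppose first that $\min(b,b')<\infty$. Taking the supremum in (B.12) gives the lower bound $\sigma^2+\Gamma\rho(b,b')$. If $b'<b<\infty$, the matching upper bound follows from (B.2), applied along convergent subsequences of the biases. In the other cases it follows from (B.3). Continuity of $\rho$ gives (3.3).

Now suppose $b=b'=\infty$, and put $a_N=\min(a_N^\lozenge,a_N^\circ)$. By Lemma 3.1, the right side of (3.3) is asymptotic to $Na_N^2c_N^2$. The upper bound is again (B.3).

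For the lower bound, take $\epsilon=\pm\theta a_N/\|\eta\|$, $\epsilon'=\theta c_N/\|\Omega\|_*$, and $\zeta=\epsilon\epsilon'$. With random signs on $N^3$ cells, tilt $P_0$ by

$$
U=k_1(1+\varsigma\epsilon m^T),\qquad U_C=k_2(1+\varsigma\epsilon'\Omega),
$$

where

$$
k_1(t)=\exp\left\{-\int_0^t\frac{\zeta\Omega\,\partial_{t'}m^T}{1+\zeta m^T\Omega}\,dt'\right\},\qquad
k_2=\frac1{k_1(1+\zeta m^T\Omega)} .
$$

Averaging over the sign gives $E_\varsigma(UU_C)=1$ and $E_\varsigma(U_C\,\partial_tU)=0$. Differentiating the first identity gives $E_\varsigma(U\,\partial_tU_C)=0$. Since $\mathcal LU=\partial_tU$, the average of (B.4) is exactly one. For either sign of $\epsilon$, the mixture is therefore within $o(1)$ of $P_0^{\otimes N}$.

We have $k_1,k_2=1+O(|\zeta|)$. Thus $\alpha^j=\varsigma\epsilon\eta+O(|\zeta|)$ and $e=\varsigma\epsilon'\Omega+O(|\zeta|)$, so these laws belong to $\mathcal P_N$. As in Step 4,

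$$
\mu(P)=\mu_0-\zeta\Gamma_\iota+o_p(|\zeta|),\qquad |\zeta|\Gamma_\iota\ge\theta^2a_Nc_N\frac{\Gamma_\iota}{\Gamma+\iota}.
$$

The two mixtures are asymptotically indistinguishable, and their targets differ by $\{2+o_p(1)\}|\zeta|\Gamma_\iota$. Every estimator has maximal mean squared error at least $\{1-o(1)\}\zeta^2\Gamma_\iota^2$. Letting $\theta\uparrow1$ and $\iota\downarrow0$ completes (a) and (b). All laws used are Markov when $P_0$ is.

For (c), the upper bounds are (B.3). Tilt $P_0$ by $(1+\epsilon m^R,1+\epsilon'\Omega)$, with $\epsilon=\theta a_N^\lozenge/\|\eta\|$ and $\epsilon'$ as above. This law lies in $\mathcal P_N$, and $\widehat\mu^\lozenge$ has bias at least $\theta^2a_N^\lozenge c_N\Gamma_\iota/(\Gamma+\iota)$. For $\widehat\mu^\circ$, use $m^T$ and $a_N^\circ$ instead. ∎

### B.6 Proof of Theorem 3.2

Choose $t\in[0,1]$ so that $\sqrt\Gamma\,t/\sigma_t=\kappa/z$, where $\sigma_t^2=\sigma^2+\Gamma t^2$. Then

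$$
z\sigma_t=\sigma\sqrt{z^2-\kappa^2}+\sqrt\Gamma\,t\kappa .
$$

By (B.1), the estimator $\widetilde\mu=(1-t)\widehat\mu^\lozenge+t\widehat\mu^\circ$ is uniformly asymptotically normal about its mean, with scaled variance $\sigma_t^2$. Its scaled bias is at most $B+o(1)$, where

$$
B=\sqrt\Gamma\{\underline b+(1-t)(b-\underline b)\}
$$

and the last term is zero when $t=1$. Reject when $\sqrt N(\widetilde\mu-\mu_0)>B+\sigma_t\Phi^{-1}(1-\pi_1)$. This test detects $z\sigma_t+2B$. Either $t=1$ or $\kappa=2(b-\underline b)$, and in both cases this quantity equals $w_*$.

Conversely, let $w<w_*$, and choose $\theta<1$ with $\theta w_*>w$. Put $u_0=\underline b+\kappa/2$. Apply Lemma B.3 to the triples

$$
(h_0,\ \theta u_0,\ \theta\underline b),\qquad (h_0+\theta\sigma\sqrt{z^2-\kappa^2},\ -\theta u_0,\ -\theta\underline b).
$$

Their targets differ by $\theta w_*$. Choose $h_0$ so that the first is negative and the second exceeds $w$. The standardized distance between the two Gaussian laws in (B.11) is $\theta z<z$. By the Neyman–Pearson lemma, no tests have the required error probabilities. ∎

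### B.7 Proof of Theorem 3.3

Use Step 1 of Lemma B.3 with $v=0$, $f=1$, and $\omega=\lambda_C/G$. Then $W_\iota=W$ and all directions are smooth. No cutoff at $\tau$ is needed because $m^T$ is not used. Let $m'=-\{D-E_{P_N'}(D_t\mid X,T>t)\}$.

Divide $[0,1]^d$ into $K\asymp N\log N$ equal cubes. Let $\chi(x)\in[0,1]$ be smooth, zero near the cube boundaries, and equal to one outside a fraction $O(1/\log N)$ of each cube. Its derivatives of order $j$ can be taken to be $O\{(K^{1/d}\log N)^j\}$. Choose $\beta_A'>\beta_A$ and $\beta_G'>\beta_G$ with $\beta_A'+\beta_G'<d/2$, and set

$$
\epsilon=N^{-\beta_A'/d},\qquad \epsilon'=N^{-\beta_G'/d},\qquad \varrho=\frac{u}{\epsilon\epsilon'\sqrt{N\Gamma}}\to0 .
$$

Independently across cubes, draw two uniform signs $(\varsigma,\varsigma')$ with correlation $\varrho$. Tilt $P_N'$ by $U=1+\varsigma\epsilon\chi m'$ and $U_C=1+\varsigma'\epsilon'\chi\Omega$.

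The tilt changes the transition and censoring hazards by $o(1)$ in their respective Hölder norms. It leaves the law of $(X,T)$ on $[0,\tau]$ unchanged, because $m'$ is conditionally centered. The shift to $P_N'$ is $O(N^{-1/2})$ in every Hölder norm. All these laws therefore eventually lie in $\mathcal H$.

Steps 3 and 4 apply to the single-observation mixture $\overline P_N$, with an extra factor $\chi^2$ that tends to one in $L_2$. Thus $\operatorname{TV}(\overline P_N^{\otimes N},Q_N^{\otimes N})\to0$, and the scaled target tends to $h-\sqrt\Gamma\,u$.

It remains to treat cubes with several subjects. Condition on the covariates, and consider a cube with $n$ subjects. By (B.4), its likelihood ratio relative to $P_N'$ is the sign average of

$$
\prod_{i=1}^n(1+\varsigma A_i)\prod_{i=1}^n(1+\varsigma'A_i'),\qquad A_i=O(\epsilon),\quad A_i'=O(\epsilon').
$$

Dividing this average by its value at $\varrho=0$ gives

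$$
1+\varrho\tanh\Big(\sum_i\operatorname{artanh}A_i\Big)\tanh\Big(\sum_i\operatorname{artanh}A_i'\Big).
$$

Setting $\varrho$ to zero therefore changes the law of the cube by $O(\varrho^2n^4\epsilon^2\epsilon'^2)=O(n^4/N)$ in squared Hellinger distance. Next replace $P_N'$ by $P_0$ and $m'$ by $-D$. By convexity, this costs $O(n/N)$ in squared Hellinger distance. The resulting law does not depend on $(h,u)$.

The expected sum of $n^4/N$ over cubes with $n\ge2$ is $O(N/K)\to0$. Up to $o(1)$ in total variation, the mixture data can thus be generated from $Q_N^{\otimes N}$ by redrawing the paths in those cubes from a parameter-free law. The bound (B.12) holds for randomized estimators, so it applies with $v=0$ and any finite prior on $u$. Its supremum is $\sigma^2+\Gamma\rho(\infty,0)=\sigma^2+\Gamma$. ∎

## C Proofs for covariate-adjusted estimation

**Proof of Proposition 4.1.** The variation of $J$ is uniformly bounded, and so are the scores. Conditional Chebyshev's inequality in each fold, together with Lemma 2.1, gives $\widehat\mu^\circ-\mu=O_p(N^{-1/2}+a_N^\circ c_N)$. Since $\widehat\Gamma$ is bounded, (a) follows.

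Bounded cumulative hazards give the true $V^j$ uniformly bounded path variation. Change first the predictor and then $G$ in (A.1), integrating by parts in the second step. This gives

$$
|\psi(\widehat V^j,\widehat G)-\psi(V^j,G)|\le C\Big\{\sup_{t<\xi}|\widehat V_t^j-V_t^j|+\sup_t|\widehat G-G|\Big\}.
$$

The fitted scores are therefore consistent in $L_2(P)$. Conditional Chebyshev's inequality now yields $\widehat\Gamma\to_p\Gamma$ and

$$
\widehat\mu^j-\mu=\mathbb P_N\phi^j+B_N^j+o_p(N^{-1/2}).
$$

The central limit theorem, orthogonality of $\phi^\lozenge$ and $W$, and continuous mapping give (b). In (c), the argument of $\delta_{k_N}$ is $O_p(1)$. Hence $\widehat\mu_{k_N}=\widehat\mu^\lozenge$ with probability tending to one. ∎

**Proof of Theorem 4.1.** Let $[y]_k$ be the projection of $y$ onto $[-k,k]$. For $\delta_k$, the braces in (B.1) equal $v_N-Z_N+[u_N-v_N+Z_N]_k$. Since $v_N\to0$, every subsequential limit of the excess risk has the form $E([u+Z]_k-Z)^2$, with $u\in[-\infty,\infty]$.

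This is at most $1+k^2$, because $E(Z[u+Z]_k)\ge0$. On $\mathcal P_N'$ we have $u=0$, and it equals $E(|Z|-k)_+^2\le e^{-k^2/2}$. This proves the upper bound.

For the lower bound, fix $\theta<1$ and put $u_1^2=2\theta\log(1/p)$. Take $v=0$, and give $u=0$ and $u=u_1$ probabilities $1-p$ and $p$. The priors from Lemma B.3 lie in $\mathcal P_N'$ and $\mathcal P_N''$, respectively. When $u=u_1$, the posterior odds of $u_1$ are

$$
\frac{p}{1-p}\exp(u_1^2/2+u_1Z),
$$

which tend to zero in probability as $p\downarrow0$. The Bayes risk for $u$ is thus at least $pu_1^2\{1-o(1)\}$. By (B.12),

$$
(1-p)p+p\Lambda(p)\ge pu_1^2\{1-o(1)\}.
$$

Divide by $2p\log(1/p)$, and let $p\downarrow0$ and then $\theta\uparrow1$. ∎
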